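# Centered plug-in estimation of Wasserstein distances under entropic overdispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papp and Sherlock proved that their centered plug-in estimator of the squared 2-Wasserstein distance is conservative at every sample size when the optimal transport map is a contraction. We extend this guarantee to a weaker condition, expressed through differential entropy, that requires no regularity of the map. For Gaussian reference measures, our entropy threshold is optimal up to a factor that tends to one with the dimension. We also sharpen their upper bound on the mean of the estimator. The main tool is a sharp lower bound on the suboptimality of a coupling in terms of its mutual information, which extends the entropic Blaschke–Santaló inequality to dependent pairs.

*Keywords:* Wasserstein distance, plug-in estimation, entropy power, mutual information, Blaschke–Santaló inequality

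## 1 Introduction

The squared Wasserstein distance between two empirical measures overestimates its population counterpart, and in high dimensions the excess is large at any realistic sample size. Papp and Sherlock (2022) correct for this by subtracting the squared distance between two samples from the same measure $\mu$. The resulting estimator $U$ has mean zero when $\nu=\mu$. For $U$ to certify that $\nu$ is close to $\mu$, the subtraction must not over-correct.

Their main result (Theorem 1 there) states that $\mathbb E[U]\ge \mathcal W_2^2(\mu,\nu)$ for all sample sizes if the optimal map from $\nu$ to $\mu$ is 1-Lipschitz. It also states that the bias of $U$ is unaffected by shifts, and that

$$\mathbb E[U]\le K\,\mathcal W_2(\mu,\nu),\qquad K=3\,\mathbb E_\mu[\|X\|^2]^{1/2}+\mathbb E_\nu[\|Y\|^2]^{1/2}.\tag{1}$$

The Lipschitz condition asks $\nu$ to be more spread out than $\mu$ at every point and in every direction. Their experiments suggest that much less is needed, and they confirm this for samples of size one and, asymptotically, in dimension one.

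We prove that overdispersion in the sense of *entropy* is enough, simultaneously for all sample sizes. For instance, if $\mu$ is an isotropic Gaussian in dimension $d\ge5$, then $U$ is conservative for every $\nu$ whose entropy exceeds that of $\mu$ by $C\sqrt{d\log d}$, a vanishing margin per coordinate. Our general condition includes the Lipschitz condition as an endpoint. We also replace $K$ by a smaller coefficient, which tends to $\mathcal W_2(\mu,\nu)$ as the sample size grows.

Section 2 fixes notation. Section 3 states the results, examines their sharpness and compares them with earlier work. Section 4 lists limitations. All proofs are in Appendix A.

## 2 Plug-in estimation and entropy

Except in Theorem 2 and its proof, we work under the standing assumption of Papp and Sherlock:

**(A0)** $\mu$ and $\nu$ have Lebesgue densities on $\mathbb R^d$ and finite second moments.

We write $\Gamma(\mu,\nu)$ for the set of couplings. By Brenier's theorem, the optimal coupling is unique and is induced by a map $T=T_{\mu,\nu}$ that is the gradient of a convex function. Conversely, any such gradient in $L_2(\mu)$ transports $\mu$ optimally to its image (Villani, 2009). The letter $C$ denotes absolute constants, whose values may change between appearances.

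### 2.1 Estimators

Let $\mu_n,\bar\mu_n,\nu_n$ be the empirical measures of independent i.i.d. samples $X_{1:n},\bar X_{1:n}\sim\mu$ and $Y_{1:n}\sim\nu$. The centered estimator is

$$U=\mathcal W_2^2(\bar\mu_n,\nu_n)-\mathcal W_2^2(\bar\mu_n,\mu_n).$$

We denote the bias of the plug-in estimator and the mean of the centering term by

$$B_n(\mu,\nu)=\mathbb E[\mathcal W_2^2(\bar\mu_n,\nu_n)]-\mathcal W_2^2(\mu,\nu),\qquad B_n(\mu)=\mathbb E[\mathcal W_2^2(\bar\mu_n,\mu_n)].$$

The bias of $U$ is therefore $B_n(\mu,\nu)-B_n(\mu)$, and $U$ is *conservative* when this is non-negative. Pairing $X_i$ with $\bar X_i$ shows that $B_n(\mu)\le2\operatorname{Tr}\Sigma_\mu$, where $\Sigma_\mu$ is the covariance of $\mu$, with equality at $n=1$.

### 2.2 Information-theoretic quantities

Let $h$ denote differential entropy, set to $-\infty$ for measures without a density, and let $I(X;Y)$ denote mutual information. We measure dispersion by the square root of the entropy power,

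$$s(\mu)=(2\pi e)^{-1/2}e^{h(\mu)/d}.$$

For a Gaussian, $s(\mu)=\det(\Sigma_\mu)^{1/(2d)}$. We also define

$$\psi(z)=1-\sqrt{1-e^{-2z/d}},\qquad \psi_n=\psi(\log n)=1-\sqrt{1-n^{-2/d}}.$$

The function $\psi$ decreases from $\psi(0)=1$ to $\psi(\infty)=0$, and $e^{-2z/d}/2\le\psi(z)\le e^{-2z/d}$. It is log-convex, because

$$d\cdot(\log\psi)'(z)=-1-\frac1{1-\psi(z)}.\tag{2}$$

## 3 Centered estimation beyond contractive transport

### 3.1 Analysis of the bias

Call $\alpha\in[0,1]$ *admissible* if $T-\alpha\,\mathrm{id}$ is the gradient of a convex function, and let $\nu^\alpha$ be the image of $\mu$ under this map. The value $\alpha=0$ is always admissible, with $\nu^0=\nu$. By the duality between smoothness and strong convexity, the contraction condition of Papp and Sherlock, written $\nu\overset{\text{cot}}{\rightsquigarrow}\mu$, says that $\alpha=1$ is admissible.

**Definition 1** (Entropic overdispersion). Let $v(\mu)=\sup_{n\ge1}B_n(\mu)/(2\psi_n)$. The relation $\nu\overset{\text{ent}}{\rightsquigarrow}\mu$ means that some admissible $\alpha$ satisfies

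$$d\,s(\mu)\,s(\nu^\alpha)\ \ge\ (1-\alpha)\,v(\mu),\tag{3}$$

with the convention $0\cdot\infty=0$.

Proposition 1 below bounds $v(\mu)$ by moments of $\mu$. Taking $\alpha=1$ shows that $\nu\overset{\text{cot}}{\rightsquigarrow}\mu$ implies $\nu\overset{\text{ent}}{\rightsquigarrow}\mu$. Taking $\alpha=0$ gives a condition that depends on $\nu$ only through its entropy.

Theorem 1 is our main result. It bounds the bias of $U$ on both sides.

**Theorem 1.** *Let $n,d\ge1$.*

*(i) For every admissible $\alpha$,*

$$\mathbb E[U]-\mathcal W_2^2(\mu,\nu)\ \ge\ 2d\,\psi_n\,s(\mu)\,s(\nu^\alpha)-(1-\alpha)B_n(\mu).$$

*In particular, if $\nu\overset{\text{ent}}{\rightsquigarrow}\mu$, then $\mathbb E[U]\ge\mathcal W_2^2(\mu,\nu)$ for every $n$.*

*(ii) $\mathbb E[U]-\mathcal W_2^2(\mu,\nu)\le\{2B_n(\mu)\}^{1/2}\,\mathcal W_2(\mu,\nu)$.*

Part (ii) implies (1), because $\mathcal W_2(\mu,\nu)+\{2B_n(\mu)\}^{1/2}\le K$. Its right-hand side tends to zero as $n\to\infty$. It is an equality when $n=1$ and $\nu$ is a dilation of $\mu$ about its mean by a factor of at least one.

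Part (i) rests on the following inequality, which holds for arbitrary couplings.

**Theorem 2.** *Let $X\sim\mu$ and $Y\sim\nu$ be jointly distributed, square-integrable random vectors in $\mathbb R^d$. Then*

$$\mathbb E[\|X-Y\|^2]-\mathcal W_2^2(\mu,\nu)\ \ge\ 2d\,s(\mu)\,s(\nu)\Big(1-\sqrt{1-e^{-2I(X;Y)/d}}\Big).$$

*Equality holds for $(X,Y)=(AZ,\,cA^{-1}Z')$, where $A\succ0$, $c>0$, and $Z,Z'$ are jointly Gaussian with standard marginals and cross-covariance $\rho I_d$, $\rho\in[0,1]$.*

The bound is thus attained for all values of the two entropies and of the mutual information. A matching of two samples of size $n$ induces a coupling with mutual information at most $\log n$, so Theorem 2 yields

$$B_n(\mu,\nu)\ \ge\ 2d\,\psi_n\,s(\mu)\,s(\nu)\qquad\text{for all }n\text{ and }d.\tag{4}$$

#### 3.1.1 Interpreting entropic overdispersion

The term $n=1$ gives $v(\mu)\ge\operatorname{Tr}\Sigma_\mu$. Proposition 1 provides upper bounds in terms of

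$$M(\mu)=\mathbb E_\mu[\|X-\mathbb E X\|^4]^{1/2},\qquad \varepsilon_d=\sqrt{(\log d)/d}.$$

The quantity $M(\mu)$ is close to $\operatorname{Tr}\Sigma_\mu$ when $\|X-\mathbb EX\|^2$ has a small relative variance.

**Proposition 1.** *Let $d\ge5$.*

*(i) Every $\mu$ satisfies $v(\mu)\le(2+C\varepsilon_d)M(\mu)$.*

*(ii) If $\mu$ is spherically symmetric, then $v(\mu)\le(1+C\varepsilon_d)M(\mu)$.*

*(iii) If $\mu$ is the image of $\mathcal N_d(0,\Sigma)$ under a 1-Lipschitz map, then $v(\mu)\le(1+C\varepsilon_d)\operatorname{Tr}\Sigma$.*

Part (iii) covers all Gaussians. It also covers densities $e^{-f}$ with $\nabla^2f\succeq\Sigma^{-1}$, by the contraction theorem of Chewi and Pooladian (2023, Theorem 13).

By part (i), for $d\ge5$ the estimator $U$ is conservative at every sample size as soon as

$$d\,s(\mu)\,s(\nu)\ge(2+C\varepsilon_d)M(\mu).$$

Our condition is therefore strictly weaker than contractivity for every $\mu$ with finite entropy and fourth moment: take $T=\operatorname{diag}(1/2,t,\dots,t)$ with $t$ large.

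**Example 1** (Isotropic Gaussian). Let $\mu=\mathcal N_d(0,\sigma^2I_d)$ with $d\ge5$. Then $U$ is conservative for all $n$ whenever

$$h(\nu)\ge h(\mu)+C\sqrt{d\log d}.$$

This includes compactly supported $\nu$, which no Lipschitz map can transport to $\mu$. For a fixed range of $n$, the bound $B_n(\mu)\le2d\sigma^2$ gives the fully explicit condition $s(\nu)\ge\sigma/\psi_n$. For $d=1000$ and all $n\le1024$, it suffices that $s(\nu)\ge1.14\,\sigma$.

Condition (3) also covers measures arbitrarily close to $\mu$. For $t\in(0,1]$, replacing $(T,\alpha)$ by $((1-t)\mathrm{id}+tT,\ 1-t+t\alpha)$ multiplies both sides by $t$. Hence, if $\nu\overset{\text{ent}}{\rightsquigarrow}\mu$, the same is true along the whole Wasserstein geodesic from $\mu$ to $\nu$.

**Example 2** (Partial overdispersion). Let $\mu=\mathcal N_d(0,I_d)$ and $T=\operatorname{diag}(1-t,1+3t)\otimes I_{d/2}$, with $0<t\le1/3$. The choice $\alpha=1-3t$ gives $s(\nu^\alpha)=\sqrt{12}\,t$. So (3) holds for all such $t$ once $d$ exceeds an absolute constant, although $\nu$ is underdispersed in half of the coordinates.

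#### 3.1.2 How sharp is the entropy threshold?

Proposition 2 shows that (4) is asymptotically exact in high dimensions, uniformly in $n$, and gives two necessary conditions for $U$ to be conservative.

**Proposition 2.** *Let $d\ge5$.*

*(i) For every $n$,*

$$2d\,\psi_n\le\inf\{B_n(\mu,\nu):s(\mu)s(\nu)=1\}\le B_n(\mathcal N_d(0,I_d))\le(1+C\varepsilon_d)\,2d\,\psi_n.$$

*(ii) Let $\mu$ be Gaussian and $0<a<\operatorname{Tr}\Sigma_\mu$. There is a Gaussian $\nu$ with $d\,s(\mu)s(\nu)=a$ for which $U$ is not conservative at $n=1$.*

*(iii) Let $\mu$ have compact support and finite entropy, and let $\nu$ be its image under a positive definite matrix. If $s(\nu)<s(\mu)$, then $U$ is not conservative for any sufficiently large $n$.*

For every Gaussian $\mu$, the best threshold on $d\,s(\mu)s(\nu)$ that guarantees conservativeness for all $n$ therefore lies between $\operatorname{Tr}\Sigma_\mu$ and $(1+C\varepsilon_d)\operatorname{Tr}\Sigma_\mu$.

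**Example 3** (Ball and ellipsoid). Let $\mu$ and $\nu$ be uniform on the unit ball $\mathbb B$ and on an ellipsoid $\mathcal E$, with $d\ge5$, and put $r=\{\operatorname{vol}(\mathcal E)/\operatorname{vol}(\mathbb B)\}^{1/d}$. Stirling's formula gives $d\,s(\mu)^2=1-O(\varepsilon_d^2)$, and $M(\mu)\le1$. By Propositions 1(ii) and 2(iii), $U$ is conservative for all $n$ *if* $r\ge1+C\varepsilon_d$, and *only if* $r\ge1$. Contractivity instead requires $\mathcal E$ to contain a translate of $\mathbb B$.

### 3.2 Statistical properties

The high-probability guarantee for $U$ in Papp and Sherlock (2022, Corollary 1) assumes a positive bias of order $n^{-2/d}$. Theorem 1 verifies this assumption whenever (3) is strict.

**Corollary 1.** *Let $\mu,\nu$ be supported in a common set of diameter at most 1. Suppose that $\Delta=d\,s(\mu)s(\nu^\alpha)-(1-\alpha)v(\mu)>0$ for some admissible $\alpha$. Then, for all $n$,*

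$$\mathbb P\big(U\ge\mathcal W_2^2(\mu,\nu)\big)\ge1-\exp\big(-\Delta^2n^{1-4/d}/3\big).$$

### 3.3 Related results

**Bias of plug-in estimators.** The closest finite-sample results are those of Papp and Sherlock (2022) and the stability bounds of Manole et al. (2024). Their strong convexity argument gives $B_n(\mu,\nu)\ge\alpha B_n(\mu)$, which implies conservativeness only at $\alpha=1$. Our proof uses the same splitting of $T$, and its new ingredient is the lower bound on the remainder.

For $n\to\infty$, Xu (2026) expands $B_n(\mu,\nu)$ for smooth measures in dimension two, and finds the limit of $n^{2/d}B_n(\mu)$ for compactly supported densities when $d\ge5$. See also Huesmann and Wachtel (2026). These asymptotic results do not give guarantees for all $n$. Proposition 1 is related to Talagrand (1992), who studies matching in the cube as $n\to\infty$ and then $d\to\infty$, and to the explicit bounds of Fournier (2023).

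**Transport and information.** For independent $X$ and $Y$, Theorem 2 is the symmetrized Talagrand inequality of Fathi (2018), which is equivalent to the functional Blaschke–Santaló inequality. We use that case in the proof.

Malamut and Sylvestre (2023, Proposition 3.5) bound the suboptimality of a coupling from below using its joint entropy and the variance of $X+Y$. Discarding the Fisher information term in the dynamic formulation of entropic transport, recalled in their Section 2.1, leads to Theorem 2 with $\psi(z)$ replaced by $e^{-2z/d}/2$. This loses a factor of about two when $\log n\ll d$, which would raise the margin in Example 1 to $d\log2$.

The function $\psi$ also appears in Bai et al. (2023) and Zou et al. (2026). These works bound information-constrained transport costs from above, whereas we bound their excess over $\mathcal W_2^2$ from below.

## 4 Discussion

The centered estimator remains conservative under an averaged form of overdispersion, and for Gaussian $\mu$ we have located the entropy threshold to first order in the dimension. Three limitations remain.

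**Constants.** The constant $C$ has not been optimized. We do not determine whether the factor 2 in Proposition 1(i) can be lowered.

**Low dimensions.** Theorems 1 and 2 hold for all $d$, but our bounds on $v(\mu)$ require $d\ge5$. If $v(\mu)=\infty$, Definition 1 reduces to contractivity, and Theorem 1(i) should be applied separately at each $n$.

**Ill-conditioned measures.** When $\Sigma_\mu$ is far from isotropic, a single entropy cannot record the directions in which $\nu$ is dispersed. A version of Theorem 2 involving the entropies of projections could give a finer criterion.

## Appendix A: Analysis for Section 3

We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L_2(\mu;\mathbb R^d)$.

### A.1 Proof of Theorem 2

We maximize a penalized form of the inequality over all joint laws. The optimality conditions force $\mathbb E[Y\mid X]$ to be close to a multiple of the Brenier map, and this reduces the claim to Fathi's inequality.

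The inequality is trivial if an entropy equals $-\infty$ or the mutual information is infinite. Let $\mathcal A$ be the set of laws $\pi$ of pairs $(X,Y)$ whose second moments, marginal entropies and mutual information are finite. For $\pi\in\mathcal A$ with marginals $(\mu,\nu)$, put $I=I(X;Y)$ and

$$H=d\log\{s(\mu)s(\nu)\},\qquad V=\tfrac12\mathbb E[\|X\|^2+\|Y\|^2],$$

$$S=\max_{\gamma\in\Gamma(\mu,\nu)}\int x^\top y\,\mathrm d\gamma,\qquad G=S-\mathbb E[X^\top Y]=\tfrac12\big\{\mathbb E[\|X-Y\|^2]-\mathcal W_2^2(\mu,\nu)\big\}.$$

The quantities $H,I,G$ are unchanged by shifting $X$ or $Y$. Replacing $X$ by $tX$, for $t>0$, maps $(H,I,G)$ to $(H+d\log t,\,I,\,tG)$. It suffices to prove that

$$H+d\log\psi(I)-G\le-d\quad\text{on }\mathcal A.\tag{5}$$

Indeed, applying (5) to $(tX,Y)$ with $1/t=e^{H/d}\psi(I)$ gives $G\ge d\,e^{H/d}\psi(I)$, which is the claim.

We recall two known results.

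**Lemma 1** (Fathi, 2018, Theorem 1.1). *If $\mu$ has mean zero and $\gamma_d=\mathcal N_d(0,I_d)$, then $\mathcal W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu\mid\gamma_d)+2\,\mathrm{KL}(\nu\mid\gamma_d)$.*

Expanding both sides gives $S\ge H+d$. After rescaling $X$ by $e^{-H/d}$, this becomes

$$S\ge d\,e^{H/d}\quad\text{for every centered }\pi\in\mathcal A.\tag{6}$$

**Lemma 2** (Rüschendorf and Thomsen, 1993; Nutz, 2022, Theorem 4.2). *Let $\mu,\nu$ have finite second moments and let $b>0$. The functional $\frac12\mathbb E[\|X-Y\|^2]+b\,I(X;Y)$ has a unique minimizer over $\Gamma(\mu,\nu)$. Its density with respect to $\mu\otimes\nu$ is $\exp\{x^\top y/b-f(x)-g(y)\}$, for some measurable real-valued $f$ and $g$.*

Lemma 3 provides maximizers of the penalized problem.

**Lemma 3.** *Let $\delta>0$, and let $\omega:[0,\infty)\to(-\infty,0]$ be continuous and decrease to $-\infty$. Then $H+\omega(I)-G-\delta V$ attains its supremum over $\mathcal A$.*

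*Proof.* Gaussians maximize entropy at a given second moment, so $H\le d\log(V/d)$. Since $G\ge0$, the supremum is finite, and $V$, $I$ and both marginal entropies are bounded along a maximizing sequence $(\pi_k)$. Passing to a subsequence, $\pi_k$ converges weakly to some $\pi$.

Both $V$ and $I$ are weakly lower semicontinuous. With $\lambda$ the probability density proportional to $e^{-\|x\|}$, we have $h(\mu)=\mathbb E_\mu[\|X\|]-\mathrm{KL}(\mu\mid\lambda)+\text{const}$. First moments converge because $V$ is bounded, so each marginal entropy is upper semicontinuous along the sequence. In particular, $\pi\in\mathcal A$.

It remains to treat $G$. Extend it homogeneously to finite measures with finite second moments. It is non-negative, and it is superadditive because a sum of couplings is a coupling of the summed marginals. Let $0\le\chi_r\uparrow1$ be continuous and compactly supported. Then

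$$\liminf_kG(\pi_k)\ge\lim_kG(\chi_r\pi_k)=G(\chi_r\pi)\xrightarrow[r\to\infty]{}G(\pi).$$

Both limits use the continuity of $\mathcal W_2$ under weak convergence together with convergence of second moments. Hence $\pi$ is a maximizer. ∎

Lemma 4 is the key step.

**Lemma 4.** *Let $\delta>0$, $\rho\in(0,1)$ and $b=1+1/\rho$. Any maximizer $\pi$ of $F=H-bI-G-\delta V$ over $\mathcal A$ is centered and satisfies*

$$G+\delta V=d,\qquad(1-\rho)S\le d+(2\delta VS)^{1/2}.$$

*Proof.* Let $(X,Y)\sim\pi$ have marginals $(\mu,\nu)$. Put $T=T_{\mu,\nu}$ and $m(x)=\mathbb E[Y\mid X=x]$.

**Step 1: shifts and dilations.** Shifts affect only the term $\delta V$, so $\pi$ is centered, and hence $S\ge0$. Differentiating $F$ along $(tX,Y)$ at $t=1$ gives $d=G+\delta\,\mathbb E[\|X\|^2]$. The same holds for $Y$. Thus $\|\mathrm{id}\|_\mu^2=V$ and $G+\delta V=d$.

**Step 2: reweighting.** We show that

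$$\|m\|_\mu^2\le\rho^2\,\mathbb E[\|Y\|^2]=\rho^2\|T\|_\mu^2.\tag{7}$$

The argument adapts the classical passage from hypercontractivity to maximal correlation (Ahlswede and Gács, 1976; Anantharam et al., 2013).

Let $u(X,Y)$ be bounded with mean zero. For small $t$, the laws $\pi_\pm=(1\pm tu)\pi$ lie in $\mathcal A$. Their marginals are $(1\pm t\,\mathbb E[u\mid X])\mu$ and $(1\pm t\,\mathbb E[u\mid Y])\nu$. For a density $p$ with finite entropy and a bounded $w$ with $\int wp=0$,

$$\tfrac12\big\{h((1+tw)p)+h((1-tw)p)\big\}=h(p)-\tfrac{t^2}2\int w^2p+O(t^4).$$

Now $H-bI=b\,h(\pi)-(b-1)\{h(\mu)+h(\nu)\}+\text{const}$, while $-G$ is convex in $\pi$ and $V$ is linear. Since $F(\pi_+)+F(\pi_-)\le2F(\pi)$ and $b/(b-1)=1+\rho$, the terms of order $t^2$ give

$$\mathbb E\big[\mathbb E[u\mid X]^2\big]+\mathbb E\big[\mathbb E[u\mid Y]^2\big]\le(1+\rho)\,\mathbb E[u^2].\tag{8}$$

By density, (8) holds for all mean-zero $u\in L_2(\pi)$.

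Fix a coordinate $i$ with $m_i\ne0$. Let $u_1$ and $u_2$ be $m_i(X)$ and $Y_i$ scaled to unit variance. Their correlation is $r=\{\mathbb E[m_i(X)^2]/\mathbb E[Y_i^2]\}^{1/2}$. For $u=u_1+u_2$, we have $\mathbb E[u^2]=2(1+r)$ and $\mathbb E[uu_1]=\mathbb E[uu_2]=1+r$. By Cauchy–Schwarz, each term on the left of (8) is at least $(1+r)^2$. Hence $r\le\rho$, and summing over coordinates proves (7).

**Step 3: the regression function.** Among couplings of its own marginals, $\pi$ minimizes $G+bI$. By Lemma 2, the conditional law of $Y$ given $X=x$ is $e^{x^\top y/b-f(x)-g(y)}\nu(\mathrm dy)$, where we may take

$$f(x)=\log\int e^{x^\top y/b-g(y)}\,\nu(\mathrm dy).$$

This function is convex and finite $\mu$-almost everywhere. As $\mu$ has a density, the interior $\Omega$ of the convex set $\{f<\infty\}$ has full $\mu$-measure. On $\Omega$ the log-Laplace transform $f$ is smooth, with $m=b\nabla f$ and $\nabla m(x)=\operatorname{Cov}(Y\mid X=x)/b\succeq0$. Therefore

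$$\mathbb E[\operatorname{Tr}\nabla m(X)]=\big(\|T\|_\mu^2-\|m\|_\mu^2\big)/b.\tag{9}$$

**Step 4: moving $X$ along $m$.** Replace $X$ by $X+t\,m(X)$ and let $t\downarrow0$. The map $\mathrm{id}+tm$ is the gradient of a smooth, strongly convex function on $\Omega$, so it is a diffeomorphism onto its image. The terms of $F$ change as follows.

- $I$ is unchanged.
- $H$ increases by $\mathbb E[\log\det(I_d+t\nabla m(X))]=t\,\mathbb E[\operatorname{Tr}\nabla m(X)]+o(t)$, by dominated convergence.
- $\mathbb E[X^\top Y]$ increases by $t\|m\|_\mu^2$.
- $V$ changes by $t\,\mathbb E[X^\top Y]+O(t^2)\le tS+O(t^2)$.
- $S$ increases by at most $t\langle m,T\rangle_\mu+o(t)$.

To justify the last item, let $\gamma_t\in\Gamma(\mu,\nu)$ maximize $\int(x+tm(x))^\top y\,\mathrm d\gamma$. The increase in $S$ is at most $t\int m(x)^\top y\,\mathrm d\gamma_t$. For any $w\in L_2(\mu;\mathbb R^d)$, the map $\gamma\mapsto\int w(x)^\top y\,\mathrm d\gamma$ is weakly continuous on the compact set $\Gamma(\mu,\nu)$, as one sees by approximating both factors in $L_2$ by bounded continuous functions. Every limit point of $\gamma_t$ is thus an optimal coupling. By uniqueness, $\gamma_t$ converges to the coupling induced by $T$, and so $\int m(x)^\top y\,\mathrm d\gamma_t\to\langle m,T\rangle_\mu$.

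The perturbed law lies in $\mathcal A$, so $F$ cannot increase. Using (9) and $1/b=\rho/(1+\rho)$, we obtain

$$\langle m,T\rangle_\mu\ge\frac{\|m\|_\mu^2+\rho\|T\|_\mu^2}{1+\rho}-\delta S.$$

Expanding the square and then applying (7),

$$\|m-\rho T\|_\mu^2\le\frac{1-\rho}{1+\rho}\big(\|m\|_\mu^2-\rho^2\|T\|_\mu^2\big)+2\rho\delta S\le2\delta S.$$

Finally, $S=\langle\mathrm{id},T\rangle_\mu$ and $G=\langle\mathrm{id},T-m\rangle_\mu$. By Step 1 and Cauchy–Schwarz,

$$(1-\rho)S=G+\langle\mathrm{id},m-\rho T\rangle_\mu\le d+(2\delta VS)^{1/2}.\qquad∎$$

We now prove (5).

**An a priori bound.** Fix $b>2$, so that $\rho=1/(b-1)\in(0,1)$. For each $\delta>0$, Lemma 3 provides a maximizer of $H-bI-G-\delta V$. By Lemma 4 it has $\delta V\le d$, and so $(1-\rho)S\le d+(2dS)^{1/2}$. This bounds $S$ uniformly in $\delta$. By (6), the maximum value is at most $d\log(S/d)$. Letting $\delta\downarrow0$ gives

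$$\sup_{\mathcal A}\,(H-bI-G)<\infty\quad\text{for every }b>2.\tag{10}$$

**Removing the penalty.** Fix $\lambda>0$, and set

$$\omega(z)=d\log\psi(z)-\lambda z,\qquad\Lambda=H+\omega(I)-G.$$

As $d\log\psi(z)\le-2z$, the bound (10) with $b=2+\lambda/2$ shows that $\Lambda+\lambda I/2$ is bounded above on $\mathcal A$. In particular, $L=\sup_{\mathcal A}\Lambda$ is finite.

For $\delta\in(0,1]$, let $\pi_\delta$ maximize $\Lambda-\delta V$, with maximum value $L_\delta$. We use the subscript $\delta$ for quantities evaluated at $\pi_\delta$. As $\delta\downarrow0$ we have $L_\delta\uparrow L$, and therefore $\delta V_\delta\le L-L_\delta\to0$. Moreover, $I_\delta$ is bounded uniformly in $\delta$, because $\Lambda(\pi_\delta)\ge L_1$. Each $\pi_\delta$ is centered, as in Step 1.

If $I_\delta=0$, then $G_\delta=S_\delta$, and (6) gives $L_\delta\le H_\delta-d\,e^{H_\delta/d}\le-d$.

If $I_\delta>0$, let $b=-\omega'(I_\delta)$. The convex function $\omega$ lies above its tangent at $I_\delta$, so $\pi_\delta$ also maximizes $H-bI-G-\delta V$. By (2), $b=1+1/\rho$ with $0<\rho\le1-\psi(I_\delta)$. Lemma 4 then gives

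$$\psi(I_\delta)S_\delta\le d+(2\delta V_\delta S_\delta)^{1/2}.$$

Since $\psi(I_\delta)$ is bounded away from zero, $S_\delta$ is bounded, and hence $\psi(I_\delta)S_\delta\le d+o(1)$. Using $G_\delta+\delta V_\delta=d$ and (6),

$$L_\delta\le H_\delta+d\log\psi(I_\delta)-d\le d\log\{\psi(I_\delta)S_\delta/d\}-d\le-d+o(1).$$

Together, the two cases give $L\le-d$. Letting $\lambda\downarrow0$ at each fixed $\pi\in\mathcal A$ proves (5).

**Equality.** For the stated Gaussian pair, the optimal map is $x\mapsto cA^{-2}x$. The left-hand side of the inequality is therefore $2cd(1-\rho)$. On the right-hand side, $s(\mu)s(\nu)=c$ and $I=-\frac d2\log(1-\rho^2)$, which gives the same value. ∎

### A.2 Bias of estimators

#### A.2.1 Proof of Theorem 1(i)

We first prove (4), for any $\nu$ with a finite second moment. Let $\sigma$ be a measurably chosen optimal permutation for $\mathcal W_2^2(\bar\mu_n,\nu_n)$, and let $J$ be an independent uniform index. The law $\pi$ of $(\bar X_J,Y_{\sigma(J)})$ belongs to $\Gamma(\mu,\nu)$, and its transport cost is $\mathbb E[\mathcal W_2^2(\bar\mu_n,\nu_n)]$. For every Borel set $A$,

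$$\pi(A)\le\frac1n\sum_{i,j}\mathbb P\big((\bar X_i,Y_j)\in A\big)=n\,(\mu\otimes\nu)(A).$$

The mutual information of $\pi$ is thus at most $\log n$, and Theorem 2 gives (4).

For $f\in L_2(\mu;\mathbb R^d)$, define

$$\Phi(f)=\mathbb E\Big[\max_\tau\frac1n\sum_{i=1}^nf(X_i)^\top\bar X_{\tau(i)}\Big],$$

where $\tau$ ranges over permutations. This functional is subadditive and positively homogeneous. If $f$ is the gradient of a convex function, expanding the squared distances gives

$$B_n(\mu,f\#\mu)=2\langle f,\mathrm{id}\rangle_\mu-2\Phi(f).\tag{11}$$

We apply (11) to $T$, $\mathrm{id}$ and $T-\alpha\,\mathrm{id}$. Since $\Phi(T)\le\alpha\Phi(\mathrm{id})+\Phi(T-\alpha\,\mathrm{id})$, it follows that

$$B_n(\mu,\nu)\ge\alpha B_n(\mu)+B_n(\mu,\nu^\alpha).$$

Bounding the last term by (4) and subtracting $B_n(\mu)$ proves the inequality. The final claim follows from $B_n(\mu)\le2\psi_nv(\mu)$. ∎

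#### A.2.2 Proof of Theorem 1(ii)

Let $\sigma$ attain the maximum in $\Phi(\mathrm{id})$, and let $J$ be an independent uniform index. Put $(X,X')=(X_J,\bar X_{\sigma(J)})$ and $m(X)=\mathbb E[X'\mid X]$. Taking $\tau=\sigma$ shows that $\Phi(f)\ge\langle f,m\rangle_\mu$ for all $f$, with equality at $f=\mathrm{id}$. By (11),

$$B_n(\mu,\nu)-B_n(\mu)\le2\langle T-\mathrm{id},\,\mathrm{id}-m\rangle_\mu\le2\,\mathcal W_2(\mu,\nu)\,\|\mathrm{id}-m\|_\mu.$$

Next, draw i.i.d. copies $(X_i,X_i')$ of $(X,X')$ and a fresh independent sample $\bar X_{1:n}$. Then $m(X_i)=\mathbb E[X'_i\mid X_{1:n},\bar X_{1:n}]$ and $X_i'\sim\mu$, so the conditional Jensen inequality gives $\Phi(m)\le\Phi(\mathrm{id})$. Consequently,

$$\|m\|_\mu^2\le\Phi(m)\le\Phi(\mathrm{id})=\langle\mathrm{id},m\rangle_\mu.$$

Hence $\|\mathrm{id}-m\|_\mu^2\le\|\mathrm{id}\|_\mu^2-\Phi(\mathrm{id})=B_n(\mu)/2$, and the claim follows. ∎

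### A.3 Overdispersion conditions

#### A.3.1 Proof of Proposition 1

Lemma 5 turns a sufficiently diffuse coupling of $\mu$ with itself into a matching of two samples. The error is controlled by the dyadic method of Dereich et al. (2013) and Fournier and Guillin (2015).

**Lemma 5.** *Let $d\ge16$, $\mathbb E_\mu[\|X\|^4]\le1$ and $0<\eta\le1$. Suppose that a symmetric coupling of $(\mu,\mu)$ has quadratic cost $D$, and has a density $k$ with respect to $\mu\otimes\mu$ such that $\int k^2\,\mathrm d(\mu\otimes\mu)\le\eta n$. Then*

$$B_n(\mu)^{1/2}\le D^{1/2}+C\eta^{1/32}n^{-1/d}.$$

*Proof.* Let $\hat\pi=n^{-2}\sum_{i,j}k(X_i,\bar X_j)\delta_{(X_i,\bar X_j)}$, with total mass $\kappa$ and marginals $\hat\pi_1,\hat\pi_2$. Put $r_i=n^{-1}\sum_jk(X_i,\bar X_j)$ and

$$\xi=\hat\pi_1-\kappa\mu_n=\frac1n\sum_i(r_i-\kappa)\delta_{X_i}.$$

**Discrepancy of the marginals.** Given $X_{1:n}$, both $r_i$ and $\kappa$ have mean one. The variables $k(X_i,\bar X_j)-1$ are pairwise orthogonal, so $\operatorname{Var}(r_i)\le\eta$ and $\operatorname{Var}(\kappa)\le\eta/n$. For every Borel set $A$, it follows that

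$$\mathbb E[|\xi|(A)]\le2\min\{\mu(A),\eta^{1/2}\}.\tag{12}$$

Given $X_{1:n}$, the quantity $\hat\pi_1(Q)$ is an average over $j$ of i.i.d. terms with mean $\mu_n(Q)$. Bounding their variance by their second moment,

$$\mathbb E\big[\{\hat\pi_1(Q)-\mu_n(Q)\}^2\big]\le\frac1n\Big\{\frac1n\int_{Q\times\mathbb R^d}k^2\,\mathrm d(\mu\otimes\mu)+\int\Big(\int_Qk(x,y)\,\mu(\mathrm dx)\Big)^2\mu(\mathrm dy)\Big\}.$$

The inner integral lies in $[0,1]$ and has mean $\mu(Q)$. Summed over disjoint sets $Q_1,\dots,Q_N$, the right-hand side is therefore at most $2/n$. By Cauchy–Schwarz and the bound on $\operatorname{Var}(\kappa)$,

$$\sum_{l=1}^N\mathbb E[|\xi(Q_l)|]\le3(N/n)^{1/2}.\tag{13}$$

**Dyadic transport.** Let $A_0$ be the closed unit ball, and let $A_j=\{2^{j-1}<\|x\|\le2^j\}$ for $j\ge1$. Then $\mu(A_j)\le16^{1-j}$. For $\ell\ge0$, let $\mathcal P_{j,\ell}$ be the partitions of $A_j$ by nested grids of cubes of diameter $2^{j-\ell}$. The cubes that meet $A_j$ lie in the ball of radius $2^{j+1}$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence $|\mathcal P_{j,\ell}|\le(9\cdot2^\ell)^d$.

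We couple $\hat\pi_1$ with $\kappa\mu_n$ by matching as much mass as possible within cells. We start from a level at which each cell contains at most one atom, where matching is free, and proceed to coarser levels. After level $\ell$, the unmatched mass in $Q\in\mathcal P_{j,\ell}$ is $|\xi(Q)|$. Whatever remains after level 0 is matched arbitrarily, using $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$. This gives

$$\mathcal W_2^2(\hat\pi_1,\kappa\mu_n)\le4\sum_{j,\ell\ge0}4^{j-\ell}\sum_{Q\in\mathcal P_{j,\ell}}|\xi(Q)|.$$

Put $a_j=\min\{16^{-j},\eta^{1/2}\}$. By (12) and (13),

$$\mathbb E[\mathcal W_2^2(\hat\pi_1,\kappa\mu_n)]\le C\sum_{j,\ell\ge0}4^{j-\ell}\min\big\{a_j,(9\cdot2^\ell n^{-1/d})^{d/2}\big\}\le Cn^{-2/d}\sum_{j\ge0}4^ja_j^{1-4/d}.$$

For the second inequality, we split the sum over $\ell$ where the two terms of the minimum cross, and sum the two geometric series. Since $a_j^{1-4/d}\le a_j^{3/4}\le16^{-5j/8}\eta^{1/16}$, the bound is at most $C\eta^{1/16}n^{-2/d}$. By symmetry, the same holds for $(\hat\pi_2,\kappa\bar\mu_n)$.

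**Conclusion.** The expected cost of $\hat\pi$ is $D$. The triangle inequality for measures of mass $\kappa$, followed by Minkowski's inequality, gives

$$\mathbb E[\kappa\,\mathcal W_2^2(\mu_n,\bar\mu_n)]^{1/2}\le D^{1/2}+C\eta^{1/32}n^{-1/d}.$$

Also, $\mathbb E[\mathcal W_2^4(\mu_n,\bar\mu_n)]\le\mathbb E[\|X_1-\bar X_1\|^4]\le16$, so $\mathbb E[(1-\kappa)\mathcal W_2^2(\mu_n,\bar\mu_n)]\le4(\eta/n)^{1/2}$. The square root of this last term is at most $2\eta^{1/32}n^{-1/d}$. ∎

We turn to the proposition.

**Claims (i) and (ii).** We may assume that $M(\mu)<\infty$, and normalize so that $\mathbb E[X]=0$ and $M(\mu)=1$.

For $5\le d<16$, Fournier and Guillin (2015, Theorem 1, with $p=2$ and $q=4$) give $\mathbb E[\mathcal W_2^2(\mu_n,\mu)]\le C(n^{-2/d}+n^{-1/2})$. Hence $B_n(\mu)\le C\psi_n$, which suffices because $\varepsilon_d$ is bounded below in this range.

Let $d\ge16$ and $z_0=35\log d$. We have $\psi(z_0)\ge\max\{1-\sqrt{70}\,\varepsilon_d,\ d^{-70/d}/2\}$, so

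$$1/\psi(z_0)\le1+C\varepsilon_d.\tag{14}$$

If $n\le d^{35}$, then $B_n(\mu)\le2\le2\psi_n/\psi(z_0)$, as required.

Suppose that $n>d^{35}$, and put $u=(d^{35}/n)^{1/d}$ and $c=(1-u^2)^{1/2}$. Because $\log\psi$ is convex and vanishes at zero, it is superadditive. Thus

$$n^{-2/d}\le u^2\le2(1-c),\qquad 1-c=\psi(\log n-z_0)\le\psi_n/\psi(z_0).\tag{15}$$

Write $X=R\Theta$ with $R=\|X\|$. We quantize $R$ in the manner of Pierce (1970). Let $N=\lceil d/u\rceil$, and define $\hat R$ by rounding $R/(1+R)$ down to a multiple of $1/N$ and inverting $r\mapsto r/(1+r)$. Then $\hat R$ takes at most $N$ values, and $0\le R-\hat R\le(1+R)^2/N$. Hence

$$\mathbb E[(R-\hat R)^2]\le16u^2/d^2.$$

Given $X$, let $\Theta'$ be uniform on the spherical cap $\{\theta:\theta^\top\Theta\ge c\}$, and let $p$ be the normalized measure of this cap. The cap projects onto a $(d-1)$-dimensional ball of radius $u$, and the volume of the unit ball decreases with the dimension from dimension five onwards. So $p\ge u^{d-1}/d$, and

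$$N/p\le d^3u^{-d}=d^{-32}n.$$

In each case we construct a symmetric coupling with $\int k^2\le N/p$, and apply Lemma 5 with $\eta=d^{-32}$.

*Spherically symmetric $\mu$.* Here $\Theta$ is uniform and independent of $R$. Let $R'$ be a conditionally independent copy of $R$ given $\hat R$, with $(R,R')$ independent of $(\Theta,\Theta')$, and set $X'=R'\Theta'$. The density of $(X,X')$ is the product of a radial and an angular factor. Their squared $L_2$ norms are at most $N$ and $1/p$, respectively. The cost satisfies

$$D\le\mathbb E[(R-R')^2]+2(1-c)\mathbb E[RR']\le32u^2/d^2+2(1-c).$$

By Lemma 5 and (15), $B_n(\mu)\le2(1-c)(1+C/d)$. Claim (ii) follows from (14) and (15).

*General $\mu$.* Let $Z=(\hat R,\Theta')$, and let $X'$ be a conditionally independent copy of $X$ given $Z$. Let $\mathrm dz$ be the product of counting measure on the $N$ possible values of $\hat R$ and the uniform law on the sphere. The conditional density of $Z$ satisfies $q(z\mid x)\le1/p$. With $q(z)$ the marginal density, the pair $(X,X')$ has density

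$$k(x,x')=\int q(z\mid x)\,\frac{q(z\mid x')}{q(z)}\,\mathrm dz.$$

Jensen's inequality with respect to $q(z\mid x)\,\mathrm dz$ gives

$$\int k^2\,\mathrm d(\mu\otimes\mu)\le\iint\frac{q(z\mid x')^2}{q(z)}\,\mu(\mathrm dx')\,\mathrm dz\le N/p.$$

The cost satisfies

$$D=2\,\mathbb E\big[\|X-\mathbb E[X\mid Z]\|^2\big]\le2\,\mathbb E\big[\|X-c\hat R\Theta'\|^2\big]\le2\,\mathbb E\big[u^2R^2+c^2(R-\hat R)^2\big]\le2u^2(1+16/d^2).$$

By Lemma 5 and (15), $B_n(\mu)\le4(1-c)(1+C/d)$, and claim (i) follows in the same way.

**Claim (iii).** Let $\gamma_d=\mathcal N_d(0,I_d)$, and let $(X,X')$ be a uniformly chosen pair from the optimal matching of two samples from $\gamma_d$. The matching is almost surely unique, so the law of $X-X'$ is orthogonally invariant. Thus

$$\mathbb E[(X-X')(X-X')^\top]=B_n(\gamma_d)I_d/d.$$

Apply $\Sigma^{1/2}$ and then the 1-Lipschitz map to both samples, keeping the same matching. This shows that $B_n(\mu)\le B_n(\gamma_d)\operatorname{Tr}\Sigma/d$. Claim (ii) and $M(\gamma_d)=\{d(d+2)\}^{1/2}\le d+1$ complete the proof. ∎

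#### A.3.2 Proof of Proposition 2

**Claim (i).** Combine (4), $s(\mathcal N_d(0,I_d))=1$ and Proposition 1(iii).

**Claim (ii).** Take $\nu=\mathcal N_d(0,(a/d)^2\Sigma_\mu^{-1})$, so that $d\,s(\mu)s(\nu)=a$. The optimal map is $x\mapsto(a/d)\Sigma_\mu^{-1}(x-\mathbb E_\mu[X])$. By (11),

$$B_1(\mu,\nu)=2a<2\operatorname{Tr}\Sigma_\mu=B_1(\mu).$$

**Claim (iii).** Let $\nu=A\#\mu$ with $A\succ0$. Identity (11) gives $B_n(\mu,\nu)=B_n(A^{1/2}\#\mu)$. For $d\ge5$ and any compactly supported probability density $f$, Xu (2026, Section 1.5) shows that

$$n^{2/d}B_n(f)\to\beta_d\int f^{1-2/d},$$

where $\beta_d>0$ depends only on $d$. A change of variables then gives

$$B_n(\mu,\nu)/B_n(\mu)\to\det(A)^{1/d}=s(\nu)/s(\mu)<1.\qquad∎$$

### A.4 Proof of Corollary 1

By Theorem 1(i), $\mathbb E[U]-\mathcal W_2^2(\mu,\nu)\ge2\psi_n\Delta\ge\Delta n^{-2/d}$. Under the support assumption, Papp and Sherlock (2022, proof of Theorem 2) obtain $\mathbb P(U-\mathbb E[U]\le-t)\le\exp(-nt^2/3)$ from the bounded difference inequality. Take $t=\Delta n^{-2/d}$. ∎
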